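# A REDUCTION OF CONVEX SEPARABLE PROGRAMMING TO LINEAR PROGRAMMING WITH A GLOBAL LINEAR RATE INDEPENDENT OF THE PROBLEM

Claude

*Autonomous unpublished manuscript*

We give an algorithm for programs over a bounded box whose objective and inequality constraints are sums of arbitrary convex functions of one variable. From a strictly feasible start, each iteration evaluates every function at no more than 17 new points, solves one linear program with as many rows as the original problem, and multiplies an error bound by at most $5/6$. For linear constraints with an integer matrix $A$, a variant approximates a minimizer itself, when one exists. Given a feasible point and exact function values, it comes within distance $\epsilon$ in a number of operations polynomial in the size of $A$ and in $\log(U/\epsilon)$, where $U$ is the width of the box. Consequently, a convex separable quadratic program that has an optimum can be solved exactly with a number of arithmetic operations polynomial in the size of $A$ alone.

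**1. Introduction.** Monteiro and Adler [19] carried the primal-dual path following method over from linear and quadratic programming to a class of separable convex objectives under linear constraints. Each of their Newton steps multiplies a bound on the duality gap by $1-\delta/\sqrt n$, where $n$ is the number of variables and $\delta$ is governed by a condition on third derivatives. They asked whether a global linear rate holds for a larger class of functions, and they noted that they could not guarantee one under nonlinear constraints. Behind their question is a broader one: how much harder is separable convex programming than linear programming?

One line of work answers by adapting particular linear programming algorithms. Nesterov and Nemirovskii [21] need a self-concordant barrier for the epigraph of each term, and their iteration count grows with the square root of the number of terms. For $m$ linear constraints, Lee, Song and Zhang [16] reach roughly matrix multiplication time in $n$, and Liu et al. [17] reach $\tilde O(mn+m^6\sqrt n)$. Both allow terms in a bounded number of variables. Chen et al. [5] treat network flows when suitable barriers are supplied. Dong et al. [8] need no barriers and make a nearly linear number of sequential subgradient calls to single terms.

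A second line, which begins with Charnes and Lemke [4], uses linear programming as a subroutine. Meyer [18] and Kao and Meyer [14] proved convergence of methods that interpolate on local grids. Hochbaum and Shanthikumar [12] locate a minimizer under linear constraints with logarithmically many linear programs. These have $O(n^2\Delta)$ variables, where the largest subdeterminant $\Delta$ of the constraint matrix can be exponential in the input size. Chubanov [6] approximates the optimal value in polynomial time for every matrix. Hochbaum [11] ruled out strongly polynomial algorithms for general convex terms and left the quadratic case open. There, the bound of Granot and Skorin-Kapov [10] depends on the quadratic coefficients, and Végh [26] gave a strongly polynomial algorithm for network flows.

We follow the second line and prove four results.

1. Let the objective and the inequality constraints be separable and convex on a bounded box. From a strictly feasible start, one linear program and 17 evaluations multiply an error bound by at most $5/6$, whatever the dimension and the functions (Theorem 4.4). All iterates are feasible, and no derivatives are used.
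2. Consider a feasible problem on the unit cube whose objective and $m$ constraint functions are bounded by 1. Then $O(\log(1/\epsilon))$ linear programs with $m$ rows and $O(n\log(1/\epsilon))$ variables give a point that is feasible and optimal to within $\epsilon$ (Theorem 5.1). This yields a randomized algorithm with $\tilde O(mn+m^{2.5})$ operations (Corollary 5.2).
3. Under linear constraints with an integer matrix, and with exact function values, the factor $\Delta$ of Hochbaum and Shanthikumar can be replaced by a polynomial in $n$, $\log\Delta$ and the number of digits requested (Theorem 6.4).
4. Tardos's theorem [24] extends from linear to convex separable quadratic objectives: the operation count depends only on the size of the integer constraint matrix (Theorem 7.3). For totally unimodular matrices, in particular, the algorithm is strongly polynomial.

The method interpolates on a grid whose spacing grows geometrically with the distance from the current point. One such grid serves all convex functions at once, which is why nonlinear constraints cost nothing extra. Gaining a fixed fraction of the error from a coarse model is the principle of iterative refinement for $\ell_p$ regression [1], and geometric step lengths are familiar in integer programming [9]. A polynomial bound in the third result might also be obtained by combining [12] with the lattice methods of Jiang [13], although we have not seen this done.

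The problem and the facts we use are stated in §2. The algorithm is given in §3 and analyzed in §4, and §5 treats its initialization and running time. The third and fourth results are proved in §6 and §7. Some remarks follow in §8.

**2. The problem and some background.** We study

$$(P)\qquad \min\ \Psi_0(x)\quad\text{s.t.}\quad \Psi_i(x)\le 0\ \ (i=1,\dots,m),\quad Ax=b,\quad x\in I,$$

where $I=I_1\times\dots\times I_n$ and $\Psi_i(x)=\sum_{j=1}^n\psi_{ij}(x_j)$ for $i=0,\dots,m$.

ASSUMPTION 2.1. (a) Each $I_j$ is a bounded interval, with or without its endpoints, and each $\psi_{ij}:I_j\to\mathbf R$ is convex.

(b) Problem $(P)$ is feasible.

The infimum $v^*$ of $(P)$ is then finite. An *evaluation* at $x\in I$ returns all the numbers $\psi_{ij}(x_j)$. We write $e$ for a vector of ones.

A *grid* $G$ consists of finite sets $G_j=\{p_{j0}<p_{j1}<\cdots\}\subset I_j$. For a convex function $\phi$ on $I_j$, let $\tilde\phi$ be its piecewise linear interpolant on $G_j$. On the convex hull of $G_j$, the function $\tilde\phi$ is convex and $\tilde\phi\ge\phi$. Put $\tilde\Psi_i=\sum_j\tilde\psi_{ij}$. With one variable $t_{jl}$ for each segment of the grid, define

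$$x_j(t)=p_{j0}+\sum_l(p_{jl}-p_{j,l-1})\,t_{jl},$$

$$T_i(t)=\sum_j\Big[\psi_{ij}(p_{j0})+\sum_l\big(\psi_{ij}(p_{jl})-\psi_{ij}(p_{j,l-1})\big)t_{jl}\Big].$$

The classical linear program of the grid is

$$(LP_G)\qquad \min\ T_0(t)\quad\text{s.t.}\quad T_i(t)\le0\ \ (i=1,\dots,m),\quad Ax(t)=b,\quad 0\le t\le e.$$

PROPOSITION 2.2. (a) *If $0\le t\le e$, then $\Psi_i(x(t))\le T_i(t)$ for all $i$.*

(b) *If $w_j$ lies in the convex hull of $G_j$ for each $j$, then some $t$ with $0\le t\le e$ satisfies $x(t)=w$ and $T_i(t)=\tilde\Psi_i(w)$ for all $i$.*

PROOF. Filling the segments of each variable from left to right gives (b). The slopes of every $\tilde\psi_{ij}$ are nondecreasing, so this filling minimizes every $T_i$ among the vectors $t$ with the same $x(t)$. Since $\tilde\Psi_i\ge\Psi_i$, (a) follows. ∎

Next we recall the decomposition into elementary vectors [23], combined with Cramer's rule.

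PROPOSITION 2.3. *Let $A$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value. Every $z\in\ker A$ is a sum of at most $n$ vectors $d\in\ker A$ such that, whenever $d_j\neq0$,*

$$d_jz_j>0,\qquad \|d\|_\infty/\Delta\le|d_j|\le|z_j|.$$

We call these vectors the *pieces* of $z$. The following results on linear programming enter only in the operation counts.

PROPOSITION 2.4. *Consider a feasible program $\min\{c^Tt: Ht=a,\ l\le t\le u\}$ with $m$ rows and $N\ge m$ variables. In* (a) *and* (b), *suppose that all data are at most $W$ in absolute value and that $u-l\ge e$, and let $\tilde O$ hide powers of $\log(NW/\delta)$.*

(a) [3] *A randomized algorithm with $\tilde O(Nm+m^{2.5})$ operations finds, with high probability, a vector $t$ within the bounds such that $\|Ht-a\|_\infty\le\delta$ and $c^Tt$ exceeds the optimum by at most $\delta$.*

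(b) [15] *Suppose that $H$ has full row rank and no zero column, and that a feasible point at distance at least $1/W$ from all bounds is given. Then a feasible $\delta$-optimal point is found with constant probability at the cost of solving $\tilde O(\sqrt m)$ linear systems with matrices $HDH^T$, where $D$ is positive and diagonal.*

(c) [24] *For integer $H$ and rational data, with infinite bounds allowed, an optimal solution is found, if there is one, with a number of arithmetic operations polynomial in the size of $H$. The numbers that occur have size polynomial in the whole input. Such an operation count also holds for real $a,c,l,u$ in the real number model* [25]. *If the bounds are finite, the solution can be taken to be a vertex.*

(d) [2] *A minimum cost flow problem with $N$ arcs, integer demands and capacities bounded by $U\ge2$, and integer costs bounded by $C\ge 2$, is solved in integers in deterministic time $N^{1+o(1)}\log U\log C$.*

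**3. The algorithm.** In §§3–5 the variables are scaled so that each $I_j$ has length at most 1. The algorithm moves a box with center $x$ and vector of half-widths $h>0$. We measure the box by the averages

$$V_i(x,h)=\tfrac12\big(\Psi_i(x-h)+\Psi_i(x+h)\big),\qquad i=0,\dots,m.$$

DEFINITION 3.1. A pair $(x,h)$ with $h>0$ is *admissible* if $x\pm h\in I$, $Ax=b$, and $V_i(x,h)\le0$ for $i=1,\dots,m$. Its *gap* is $g(x,h)=V_0(x,h)-v^*$.

The box need not contain an optimal solution, and its corners need not be feasible. Convexity gives $\Psi_i(x)\le V_i(x,h)$, and hence the following.

*Observation* 3.2. If $(x,h)$ is admissible, then $x$ is feasible and $0\le\Psi_0(x)-v^*\le g(x,h)$.

Given the point $\hat x$ produced by a linear program, the next box is

$$x_j'=\tfrac12(x_j+\hat x_j),\qquad h_j'=\tfrac12\max\{h_j,\ |\hat x_j-x_j|\}.\tag{3.1}$$

We describe the grid for one variable and drop the index $j$. The *scales* for $h$ are the numbers $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge h$. Grid points $x\pm\rho$ at every scale would suffice, but all of them would change in every iteration. We therefore give each scale an *anchor* $c_\rho$, which is a present or past value of $x$, and use

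$$G_j=I_j\cap\Big(\{x-h,\ x,\ x+h\}\cup\{c_\rho\pm\rho:\ \rho\text{ a scale for }h\}\Big).\tag{3.2}$$

When $(x,h)$ becomes $(x',h')$, the anchors of the scales for $h'$ are set by two rules, applied in order.

(R1) Put $c_\rho=x'$ for every scale $\rho<64h'$. Keep the other anchors, which exist because $64h'\ge h$.

(R2) Call a scale *stale* if $|c_\rho-x'|>\rho/18$. If there are stale scales, put $c_\rho=x'$ for the smallest one.

Rule (R2) spreads the renewals over time, much as a redundant counter spreads its carries [7].

ALGORITHM 3.3.

*Step* 0. Take an admissible pair $(x^0,h^0)$ and a tolerance $\epsilon>0$. Put all anchors of variable $j$ at $x_j^0$. Set $k:=0$.

*Step* 1. Form the grid (3.2) for $(x^k,h^k)$ and evaluate the functions at its new points. Find an optimal solution $t^k$ of $(LP_G)$, with value $v_k$.

*Step* 2. If $3\,(V_0(x^k,h^k)-v_k)\le\epsilon$, stop and return $x^k$.

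*Step* 3. Obtain $(x^{k+1},h^{k+1})$ from (3.1) with $\hat x=x(t^k)$. Apply (R1) and (R2) to each variable. Set $k:=k+1$ and return to Step 1.

**4. Convergence results.** The analysis rests on three lemmas about a single variable, in which we again omit the index $j$ from $x$ and $h$. The first concerns the new box.

LEMMA 4.1. *Let $x\pm h$ and $\hat x$ lie in $I_j$, and let $(x',h')$ be given by* (3.1). *Then $x'\pm h'\in I_j$, and every convex function $\phi$ on $I_j$ satisfies*

$$\phi(x'-h')+\phi(x'+h')\le\tfrac12\big(\phi(x-h)+\phi(x+h)\big)+\phi(\hat x).$$

PROOF. If $h'=h/2$, then $x'\pm h'$ is the midpoint of $x\pm h$ and $\hat x$. Add the two midpoint inequalities. Otherwise the points $x'\pm h'$ are $x$ and $\hat x$, and we use $2\phi(x)\le\phi(x-h)+\phi(x+h)$. ∎

The second lemma shows that the grid remains geometric around the moving center.

LEMMA 4.2. *In every iteration, for each $z\in I_j$ with $|z-x|\ge h$, the set $G_j$ contains a point $x+\theta(z-x)$ with $\frac13\le\theta\le1$.*

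PROOF. We first show by induction that every scale $\rho$ satisfies

$$\sum_{\sigma\le\rho}\frac{|c_\sigma-x|}{\sqrt\sigma}\le\frac{\sqrt\rho}{5},\tag{4.1}$$

where $\sigma$ runs over the current scales. Initially the sum is zero. Consider an update to $(x',h')$ and a scale $\rho$ for $h'$. If $\rho<64h'$, the new sum is zero. Otherwise $\rho$ was also a scale for $h$. Let $\tau$ be the smallest scale that is at least $64h'$, and note that $\sum_{i\ge0}2^{-i/2}<3.5$.

If no scale $\sigma\le\rho$ is stale after (R1), the new sum is at most

$$\sum_{\sigma\le\rho}\frac{\sqrt\sigma}{18}<\frac{3.5\sqrt\rho}{18}<\frac{\sqrt\rho}5 .$$

Suppose instead that some scale $\sigma\le\rho$ is stale. By (3.1), $|x'-x|\le h'\le\tau/64$. After (R1), the sum therefore exceeds its old value by at most

$$\frac{\tau}{64}\sum_{\sigma\ge\tau}\frac1{\sqrt\sigma}<\frac{3.5\sqrt\tau}{64}<\frac{\sqrt\tau}{18}.$$

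Rule (R2) then removes from this sum a term larger than $\sqrt\tau/18$. This proves (4.1).

In particular $|c_\rho-x|\le\rho/5$, so $s_\rho=c_\rho+\rho-x$ lies in $[4\rho/5,\,6\rho/5]$. By symmetry, let $z\ge x+h$. Form the list consisting of $h$ followed by the numbers $s_\rho$ in order of increasing $\rho$. The smallest scale is less than $2h$, so each entry is at most three times its predecessor. The last entry satisfies $3s_1>1\ge z-x$. Hence the last entry $s$ with $s\le z-x$ satisfies $3s\ge z-x$. The point $x+s$ lies between $x$ and $z$, so it belongs to $I_j$ and to $G_j$. ∎

The third lemma is the central estimate. Its comparison point $w$ does not depend on the function.

LEMMA 4.3. *In every iteration, for each $z\in I_j$, the point $w=(2x+z)/3$ lies in the convex hull of $G_j$, and every convex function $\phi$ on $I_j$ satisfies*

$$\tilde\phi(w)\le\tfrac13\big(\phi(x-h)+\phi(x+h)+\phi(z)\big).\tag{4.2}$$

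PROOF. By symmetry, let $z\ge x$.

Suppose first that $z\ge x+h$, and let $p$ be the grid point given by Lemma 4.2. Then $x\le w\le p\le z$. The affine function that agrees with $\phi$ at $x$ and $z$ is at least $\phi$ at the grid points $x$ and $p$. It is therefore at least $\tilde\phi$ on $[x,p]$, and so

$$\tilde\phi(w)\le\tfrac23\phi(x)+\tfrac13\phi(z).$$

Now use $2\phi(x)\le\phi(x-h)+\phi(x+h)$.

Suppose next that $x\le z<x+h$, and put $u=(x-h+z)/2\in[x-h,x]$. The affine function that agrees with $\phi$ at $x-h$ and $z$ is at least $\phi$ at the grid points $x-h$ and $x$. Hence

$$\tilde\phi(u)\le\tfrac12\big(\phi(x-h)+\phi(z)\big).$$

Since $w=\frac23u+\frac13(x+h)$, the convexity of $\tilde\phi$ gives (4.2). ∎

We can now describe one iteration. Write $V_i^k=V_i(x^k,h^k)$ and $g_k=V_0^k-v^*$.

THEOREM 4.4. *Let Assumption* 2.1 *hold and let $(x^0,h^0)$ be admissible. Then, for every iteration $k$ of Algorithm* 3.3:

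(a) *the linear program is feasible, and $v^*\le v_k\le\frac23V_0^k+\frac13v^*$;*

(b) *the pair $(x^{k+1},h^{k+1})$ is admissible, and $g_{k+1}\le\frac56\,g_k$;*

(c) *iteration $k+1$ needs at most* 17 *evaluations.*

PROOF. By induction, $(x^k,h^k)$ is admissible.

(a) Let $z$ be feasible for $(P)$ and put $w=(2x^k+z)/3$, so that $Aw=b$. Summing (4.2) over $j$ gives

$$\tilde\Psi_i(w)\le\tfrac23V_i^k+\tfrac13\Psi_i(z),\qquad i=0,\dots,m.\tag{4.3}$$

For $i\ge1$ the right side is nonpositive. By Proposition 2.2(b), the linear program is feasible and $v_k\le\frac23V_0^k+\frac13\Psi_0(z)$. Take the infimum over $z$. The bound $v_k\ge v^*$ follows from Proposition 2.2(a).

(b) Clearly $Ax^{k+1}=b$ and $h^{k+1}>0$. Lemma 4.1 and Proposition 2.2(a) give $x^{k+1}\pm h^{k+1}\in I$ and

$$V_i^{k+1}\le\tfrac12V_i^k+\tfrac12T_i(t^k),\qquad i=0,\dots,m.\tag{4.4}$$

For $i\ge1$ this proves admissibility. For $i=0$, together with (a), it gives $g_{k+1}\le\frac12g_k+\frac13g_k$.

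(c) For each variable, (R1) moves at most six anchors and (R2) at most one. Each moved anchor gives two grid points, and the box gives three. One evaluation handles one new point of every variable. ∎

COROLLARY 4.5. *Let $\eta=\min_jh_j^0$. Every $x^k$ is feasible, and $\Psi_0(x^k)-v^*\le(5/6)^kg_0$. The linear program of iteration $k$ has at most $n(2k+2\log_2(1/\eta)+4)$ variables. The algorithm stops no later than the first $k$ with $3(5/6)^kg_0\le\epsilon$, and its output satisfies $\Psi_0(x^k)\le v^*+\epsilon$.*

PROOF. The first claim follows from Observation 3.2. The second follows from (3.2) and $h_j^k\ge2^{-k}\eta$. For the last, Theorem 4.4(a) gives $g_k\le3(V_0^k-v_k)\le3g_k$. ∎

The linear programs need not be solved exactly.

PROPOSITION 4.6. *Omit Step* 2, *and in iteration $k$ replace the right sides of the rows $T_i\le0$ by $(2k+1)\delta$, where $\delta>0$. Suppose that $t^k$ satisfies the bounds and the equations, violates these rows by at most $\delta$, and exceeds the optimal value of the modified program by at most $\delta$. Then*

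$$V_i^k\le2k\delta\quad(i\ge1),\qquad g_k\le(5/6)^kg_0+3\delta .$$

PROOF. If $V_i^k\le2k\delta$ for $i\ge1$, the point $w$ in (4.3) is feasible for the modified program. Hence $T_0(t^k)\le\frac23V_0^k+\frac13v^*+\delta$. Now (4.4) gives $V_i^{k+1}\le2(k+1)\delta$ and $g_{k+1}\le\frac56g_k+\delta/2$. Both claims follow by induction. ∎

**5. Initialization and running time.** Let $x$ be strictly feasible, that is, interior to $I$ with $Ax=b$ and $\Psi_i(x)<0$ for $i\ge1$. By continuity, $(x,\eta e)$ is admissible for all small $\eta>0$, and such an $\eta$ is found by halving. Under linear constraints alone, any $h>0$ with $x\pm h\in I$ will do. This covers the problems of [19], with no condition on derivatives.

When no feasible point is known, we add an artificial variable. Suppose that

$$I=[0,1]^n,\qquad |\Psi_i|\le1\ \text{ on } I\quad(i=0,\dots,m),\tag{5.1}$$

and that any equations have been written as pairs of inequalities and counted in $m\ge1$. Call $x\in I$ an *$\epsilon$-solution* if $\Psi_0(x)\le v^*+\epsilon$ and $\Psi_i(x)\le\epsilon$ for $i\ge1$.

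THEOREM 5.1. *Let Assumption* 2.1 *and* (5.1) *hold, let $0<\epsilon\le1$, and put $K=\lceil6\ln(10/\epsilon^2)\rceil$. An $\epsilon$-solution can be found with at most $17K+3$ evaluations and $K$ linear programs, each having $m$ rows and at most $(n+1)(2K+6)$ bounded variables.*

PROOF. Consider the separable problem

$$\min\ \Psi_0(x)+\frac6\epsilon x_{n+1}\quad\text{s.t.}\quad\Psi_i(x)-2x_{n+1}\le0\ \ (i\ge1),\quad(x,x_{n+1})\in[0,1]^{n+1}.\tag{5.2}$$

Its optimal value lies in $[-1,v^*]$. The pair $(e/2,e/2)$ is admissible, its gap is at most $2+3/\epsilon\le5/\epsilon$, and its grid is $\{0,\frac12,1\}$ in each variable. Run $K$ iterations without Step 2. The gap is then at most $\epsilon/2$, so the final center satisfies

$$\Psi_0(x)+\frac6\epsilon x_{n+1}\le v^*+\epsilon .\tag{5.3}$$

Thus $\Psi_0(x)\le v^*+\epsilon$. Also $(6/\epsilon)x_{n+1}\le3$, and so $\Psi_i(x)\le2x_{n+1}\le\epsilon$. ∎

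The number of evaluations is optimal up to a constant factor. Order $\log(1/\epsilon)$ evaluations are needed already for one bounded convex function of one variable, even if derivatives are supplied [20].

COROLLARY 5.2. *Under the hypotheses of Theorem* 5.1, *a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$, using $O(\log(2/\epsilon))$ evaluations and $\tilde O(mn+m^{2.5})$ arithmetic operations. Alternatively, all its linear programs can be solved at the cost of $\tilde O(\sqrt m)$ linear systems of order $m$. Here $\tilde O$ hides powers of $\log(2mn/\epsilon)$.*

PROOF. Apply Proposition 4.6 to (5.2) with $\delta=\epsilon/(6K)$. Inequality (5.3) still holds, and $\Psi_i(x)\le\epsilon+2K\delta\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ gives an $\epsilon$-solution.

It remains to check the hypotheses of Proposition 2.4. For $i\geq1$, Proposition 2.2(a) gives $T_i\ge-3$, so the slacks of the modified rows never exceed 4. We add them as variables with bounds $[0,5]$. The program then has full row rank and $O(nK+m)$ variables. By (5.1), all its data are $O(1/\epsilon)$. Thus Proposition 2.4(a) applies.

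For Proposition 2.4(b), let $t$ be the left-to-right filling of $x^k$, so that $T_i(t)\le V_i^k\le 2k\delta$ for $i\ge1$. The number $T_i(e/2)$ is an average of two values of the $i$th constraint function, and hence is at most 1. Therefore $(1-\delta/2)t+(\delta/4)e$, with its slacks, is feasible and at distance at least $\delta/4$ from all bounds. Variables with zero columns are fixed according to the signs of their costs.

In either case, repeat each call $O(\log K)$ times and keep the best answer that meets the feasibility tolerance. ∎

The problem is described by $(m+1)n$ functions, so the operation count is nearly linear in their number when $n\ge m^{3/2}$.

**6. Locating an optimal solution.** A point of nearly optimal value may be far from every minimizer. In this section we approximate a minimizer itself, for the problem

$$(L)\qquad\min\ \Psi(x)=\sum_j\psi_j(x_j)\quad\text{s.t.}\quad Ax=b,\quad x\in I.$$

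Here $A$ is an integer matrix, and $\Delta\ge1$ is a known integer bound on the absolute values of its subdeterminants. Hadamard's inequality supplies such a bound with $\log\Delta$ polynomial in the size of $A$. The intervals have length at most $U$, and $0<\epsilon\le U$. We assume that the minimum is attained and that a feasible point is given.

Translate that point to the origin and take $\epsilon/(n\Delta)$ as the unit of length. Then $b=0$, the intervals have length at most $B=n\Delta U/\epsilon$, and the required accuracy is $n\Delta$. Let $[l_j,u_j]$ be the convex hull of the integers in $I_j$, and let $f_j$ interpolate $\psi_j$ at all these integers. Consider

$$(\bar L)\qquad\min\ f(x)=\sum_jf_j(x_j)\quad\text{s.t.}\quad Ax=0,\quad l\le x\le u.$$

This is a linear program with possibly exponentially many segments. The next lemma is the proximity theorem of Hochbaum and Shanthikumar [12] in the form we need.

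LEMMA 6.1. *Every optimal solution $\bar x$ of $(\bar L)$ is within $\ell_\infty$ distance $n\Delta$ of an optimal solution of $(L)$.*

PROOF. Let $z$ be optimal for $(L)$, and let $d$ be a piece of $z-\bar x$ with $\|d\|_\infty>\Delta$. Put $\theta=\Delta/\|d\|_\infty$ and $z'=z-(1-\theta)d$. Each $z_j'$ lies between $\bar x_j$ and $z_j$, so $z'$ is feasible.

If $d_j>0$, then $z_j'\ge\bar x_j+\theta d_j\ge\bar x_j+1$. The segment $[\lfloor\bar x_j\rfloor,\lfloor\bar x_j\rfloor+1]$ thus lies in $[l_j,u_j]$ and to the left of $z_j'$. Its slope $s_j$ satisfies

$$s_j(z_j-z_j')\le\psi_j(z_j)-\psi_j(z_j').$$

If $d_j<0$, the same inequality holds for the slope $s_j$ of $f_j$ just to the left of $\bar x_j$. So $d$ is a feasible direction for $(\bar L)$ at $\bar x$, and optimality gives $\sum_js_jd_j\ge0$. It follows that $\Psi(z')\le\Psi(z)$.

We have replaced the piece $d$ by $\theta d$ and kept optimality. After this is done for every long piece, $z-\bar x$ is a sum of at most $n$ vectors of norm at most $\Delta$. ∎

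We now solve $(\bar L)$ exactly. Put $M=2n\lceil2+\log_{4/3}(B\Delta^2)\rceil$.

ALGORITHM 6.2.

*Step* 0. Set $x^0:=0$ and $k:=0$.

*Step* 1. Let $G_j$ consist of those numbers $\lfloor x_j^k\rfloor$, $\lceil x_j^k\rceil$, $\lfloor x_j^k\rfloor-2^i$ and $\lceil x_j^k\rceil+2^i$ $(i=0,1,\dots)$ that lie in $[l_j,u_j]$.

*Step* 2. Find an optimal vertex $t$ of $(LP_G)$. Set $x^{k+1}:=x(t)$ and $k:=k+1$.

*Step* 3. If $k=3M+1$, return $x^k$. Otherwise return to Step 1.

In the variables $(p_{jl}-p_{j,l-1})t_{jl}$, the columns of $(LP_G)$ are columns of $A$, and its bounds and right sides are integers. By Cramer's rule, the coordinates of each $x^k$ have a common denominator at most $\Delta$. For the same reason, $(\bar L)$ has an optimal solution $x^*$ with this property. Therefore

$$x_j^k=x_j^*\qquad\text{or}\qquad\Delta^{-2}\le|x_j^k-x_j^*|\le B.\tag{6.1}$$

By linear programming duality, there is a vector $y$ such that each function

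$$\phi_j(s)=f_j(s)-f_j(x_j^*)-(A^Ty)_j\,(s-x_j^*)$$

is nonnegative on $[l_j,u_j]$. Obtain $r_j^k$ from $x_j^k-x_j^*$ by rounding its absolute value down to an integer power of $4/3$, keeping the sign and leaving zero unchanged. Define

$$E_k=f(x^k)-f(x^*)=\sum_j\phi_j(x_j^k),\qquad S_k=\sum_j\phi_j(x_j^*+r_j^k).$$

LEMMA 6.3. *For every $k$, we have $S_k\le E_k$, $\ E_{k+1}\le\frac12E_k$ and $E_{k+1}\le\frac23S_k$.*

PROOF. Write $x=x^k$. Call a point $p$ *exact* for variable $j$ if $\tilde f_j$ is defined and equal to $f_j$ at $p$. All points of $G_j$ are exact, and so are all points of $[\lfloor x_j\rfloor-1,\lceil x_j\rceil+1]\cap[l_j,u_j]$.

For every $z\in[l_j,u_j]$ there is an exact point between $(x_j+z)/2$ and $z$. If $z$ lies in the interval just named, take $z$ itself. If $z>\lceil x_j\rceil+1$, take the largest $p=\lceil x_j\rceil+2^i\le z$, for which $z-p<2^i\le p-x_j$. The remaining case is symmetric.

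Put $w=(x+x^*)/2$. If $x_j=x_j^*$, then $w_j$ is exact and $\tilde\phi_j(w_j)=0$. Otherwise let $p(\alpha)=x_j^*+\alpha(x_j-x_j^*)$. Then $w_j=p(\frac12)$, and $x_j^*+r_j^k=p(\beta)$ for some $\beta\in(\frac34,1]$. Taking $z=x_j^*$ and $z=w_j$ above, we obtain exact points $p(\alpha_1)$ and $p(\alpha_2)$ with

$$0\le\alpha_1\le\tfrac12\le\alpha_2\le\tfrac34 .$$

Since $\phi_j$ is convex and vanishes at $p(0)$, we have $\phi_j(p(\alpha))\le(\alpha/\beta)\,\phi_j(p(\beta))$ for $0\le\alpha\le\beta$. Apply this at $\alpha_1$ and $\alpha_2$, and use the convexity of $\tilde\phi_j$. This gives the first of the inequalities

$$\tilde\phi_j(w_j)\le\frac1{2\beta}\,\phi_j(p(\beta)),\qquad\phi_j(p(\beta))\le\beta\,\phi_j(x_j),$$

and the second is again convexity. Finally $Aw=0$, so Proposition 2.2, applied to $f$, gives $E_{k+1}\le\sum_j\tilde\phi_j(w_j)$. The three claims follow on summing over $j$. ∎

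The halving of $E_k$ alone would give a bound that depends on the function values. To remove this dependence, we use the fact that the sums $S_k$ draw their terms from a short fixed list. The count is in the spirit of Radzik's analysis of Newton's method [22].

THEOREM 6.4. *Suppose that $(L)$ has an integer matrix and attains its minimum, and that a feasible point is given. Put $\Lambda=\log_2(2n\Delta U/\epsilon)$. In the original units, Algorithm* 6.2 *returns a feasible point within $\ell_\infty$ distance $\epsilon$ of an optimal solution. It solves $O(n\Lambda)$ linear programs, each with $O(n\Lambda)$ bounded variables whose columns are columns of $A$. With exact function values, the total number of evaluations, arithmetic operations and comparisons is polynomial in the size of $A$ and in $\Lambda$, uniformly over all convex functions $\psi_j$.*

PROOF. By (6.1), at most $M$ different pairs $(j,r)$ with $r\ne0$ occur as $(j,r_j^k)$. By Lemma 6.3, $S_{k+1}\le\frac23S_k$. For each $k$ with $S_k>0$, charge to the pair $(j,r_j^k)$ the amount

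$$\phi_j(x_j^*+r_j^k)/S_k\in[0,1].$$

The charges of one iteration add up to 1. A given pair always has the same numerator, so its successive nonzero charges grow by factors of at least $3/2$. Since none exceeds 1, they add up to at most 3.

Hence $S_k>0$ for at most $3M$ indices $k$. It follows that $S_{3M}=0$ and $E_{3M+1}=0$. The output is therefore optimal for $(\bar L)$, and Lemma 6.1 gives the distance bound.

Each $G_j$ has $O(\Lambda)$ points, and $M=O(n\Lambda)$. All floors are taken of numbers bounded by $B$ and can be computed by bisection. The operation count follows from Proposition 2.4(c). ∎

When the function values are integers, the halving of $E_k$ can give a much smaller count.

COROLLARY 6.5. *Consider a feasible network flow problem with $n$ arcs, and with integer demands and capacities bounded by $U$. Suppose that each arc cost is convex and takes integer values bounded by $C$ at the integers, each value being available in unit time. Then an optimal integer flow can be found in deterministic time $n^{1+o(1)}\log^{O(1)}(2CU)$.*

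PROOF. Find an integer feasible flow and translate it to the origin, without rescaling. Repeat Steps 1 and 2 of Algorithm 6.2, taking any integer optimal flow in Step 2. Lemma 6.3 does not use the vertex property, so $E_{k+1}\le E_k/2$. Since $E_k$ is an integer and $E_0\le2nC$, the flow is optimal after $O(\log(2nC))$ iterations.Each linear program is a minimum cost flow problem with $O(n\log 2U)$ arcs. Its segment lengths are powers of two not exceeding $U$, so a common scaling turns the slopes into integers bounded by $2CU$. Apply Proposition 2.4(d). ∎

**7. The quadratic case.** Let $A$ and $\Delta$ be as in §6, and let $q\ge0$. For $N\subseteq\{1,\dots,n\}$, consider

$$(Q_N)\qquad\min\ \Psi(x)=\sum_j\big(\tfrac12q_jx_j^2+c_jx_j\big)\quad\text{s.t.}\quad Ax=b,\quad x_j\ge0\ \ (j\in N).$$

We wish to solve $(Q_{N_0})$, and we assume that it has an optimal solution. The outer scheme is the one Végh [26] used for flows: compute a trial point, estimate its error, and refine it until some sign constraint is seen to be redundant. Theorem 6.4 makes the refinement possible for every matrix.

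ALGORITHM 7.1.

*Step* 0. Set $N:=N_0$.

*Step* 1. Find a feasible point $x'$ of $(Q_N)$ that minimizes $\sum_{j\in N}x_j$. Let $\bar x$ minimize $\Psi$ on the affine set $\{x:Ax=b,\ x_N=x'_N\}$.

*Step* 2. For each $l$ with $q_l>0$, compute

$$\omega_l=\max\big\{-\nabla\Psi(\bar x)^Td:\ Ad=0,\ d_N\ge0,\ \|d\|_\infty\le1,\ d_j=0\text{ if }q_j>q_l\big\}.$$

Let $R$ be the largest of the numbers $0$, $\bar x_j$ $(j\in N)$ and $\omega_l/q_l$.

*Step* 3. If $R=0$, fix $x_j=\bar x_j$ for all $j$ with $q_j>0$, solve the linear program that remains of $(Q_{N_0})$, and stop.

*Step* 4. Add the bounds $\|x-\bar x\|_\infty\le n\Delta^2R$ to $(Q_N)$. Apply Theorem 6.4 from the point $\bar x$ with $\epsilon=R/(3n^3\Delta)$, obtaining $\hat x$. Delete from $N$ an index $j\in N$ with largest $\hat x_j$, and return to Step 1.

If $(Q_N)$ has an optimal solution, then $\Psi$ is bounded below on the affine set of Step 1. Thus $\bar x$ exists and is found from a linear system. The next lemma shows that $R$ has the right order of magnitude.

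LEMMA 7.2. *Suppose that $(Q_N)$ has an optimal solution.*

(a) *Some optimal solution is within $\ell_\infty$ distance $n\Delta^2R$ of $\bar x$.*

(b) *Every optimal solution $x^*$ satisfies $R\le n^2\Delta\sum_{j\in N}x_j^*$.*

PROOF. (a) Let $x^*$ be an optimal solution nearest to $\bar x$ in the $\ell_1$ norm. Suppose that a piece $d$ of $x^*-\bar x$ has $\|d\|_\infty>\Delta^2R$. Its nonzero entries then exceed $R$ in absolute value. A negative entry with $j\in N$ would satisfy $|d_j|\le\bar x_j-x_j^*\le R$, so $d_N\ge0$. Both $x^*+d$ and $x^*-d$ are therefore feasible, and $\nabla\Psi(x^*)^Td=0$.

If $q_j=0$ throughout the support of $d$, then $x^*-d$ is optimal and nearer to $\bar x$, which is impossible. So let $l$ be an index in the support with largest $q_l$, where $q_l>0$. Then

$$-\nabla\Psi(\bar x)^Td=\sum_jq_j(x_j^*-\bar x_j)d_j\ge q_ld_l^2\ge q_l\|d\|_\infty^2/\Delta^2 .$$

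The vector $d/\|d\|_\infty$ is feasible in the definition of $\omega_l$, so $\omega_l/q_l\ge\|d\|_\infty/\Delta^2>R$. This contradicts the definition of $R$. All pieces thus have norm at most $\Delta^2R$, which proves (a).

(b) Put $s=\sum_{j\in N}x_j^*$. By Step 1, both $\bar x_j$ and $x_j^*$ lie in $[0,s]$ for $j\in N$. Consider the pieces $d$ of $\bar x-x^*$. Those with $d_N\ne0$ have norm at most $\Delta s$.

If $d_N=0$, then $\nabla\Psi(\bar x)^Td=\nabla\Psi(x^*)^Td=0$, and hence

$$0=\sum_jq_j(\bar x_j-x_j^*)d_j\ge\sum_jq_jd_j^2 .$$

So $q_jd_j=0$ for all $j$, and $c^Td=0$. Adding all such pieces to $x^*$ gives an optimal solution $z$ with $\|z-\bar x\|_\infty\le n\Delta s$.

Now let $d$ be feasible in the definition of $\omega_l$. It is a feasible direction at $z$, so $\nabla\Psi(z)^Td\ge0$. Therefore

$$-\nabla\Psi(\bar x)^Td\le\sum_jq_j(z_j-\bar x_j)d_j\le q_l\,n^2\Delta s .$$

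Together with $\bar x_j\le s$ for $j\in N$, this proves (b). ∎

THEOREM 7.3. *Let $A$ be an integer matrix and $q\ge0$, and suppose that $(Q_{N_0})$ has an optimal solution. Algorithm* 7.1 *finds one by solving at most $n+1$ linear systems and $O(n^2\log(2n\Delta))$ linear programs, each with $O(n\log(2n\Delta))$ variables whose columns are columns of $A$. The total number of arithmetic operations and comparisons is polynomial in the size of $A$, independently of $b$, $c$ and $q$. For rational data, all numbers that occur have size polynomial in the input.*

PROOF. We claim that $(Q_N)$ always has the same optimal value as $(Q_{N_0})$. Assume this at the start of a round in which $R>0$. By Lemma 7.2(b), $N$ is nonempty.

By Lemma 7.2(a), the bounds added in Step 4 do not change the optimal value. Hence $\hat x$ is within $\epsilon$ of an optimal solution $x^*$ of $(Q_N)$. By Lemma 7.2(b),

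$$\max_{j\in N}x_j^*\ge R/(n^3\Delta)=3\epsilon .$$

The deleted index $j$ thus has $\hat x_j\ge2\epsilon$ and $x_j^*\ge\epsilon>0$. Removing a constraint that is slack at an optimal solution does not change the value of a convex program. This proves the claim.

After at most $n$ deletions we reach $R=0$, and Lemma 7.2(a) shows that $\bar x$ is optimal for $(Q_N)$. Every optimal solution of $(Q_{N_0})$ is also optimal for $(Q_N)$. By strict convexity it agrees with $\bar x$ wherever $q_j>0$. So Step 3 returns an optimal solution.

In Step 4 we may take $U=2n\Delta^2R$, so $U/\epsilon=6n^4\Delta^3$ and $\Lambda=O(\log(2n\Delta))$. The counts now follow from Theorem 6.4 and Proposition 2.4(c).

Only the set $N$ passes from one round to the next. Within a round, $\bar x$ and $R$ come from linear programs and a linear system built from the input, and so have polynomial size. The grid points of Step 4 have the form $\bar x_j+k\epsilon/(n\Delta)$ with integers $|k|\le B$. They and their function values therefore have polynomial size as well. ∎

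**8. Remarks.** The proof of Theorem 4.4 uses the equations $Ax=b$ only through the convexity of their solution set. They may be replaced by any closed convex set over which the interpolated problem can be solved, with no change in the rate or in the number of evaluations.

Monteiro and Adler also allow a convex term $\frac12x^TQx$ in the objective. Writing $Q=C^TDC$ with $D$ nonnegative and diagonal, and adding the variables $w=Cx$, makes this term separable. If $C$ is an integer matrix, Theorem 7.3 gives an operation count polynomial in the sizes of $A$ and $C$, whatever the weights in $D$. Weighted graph Laplacians are an example.

The rate $5/6$ is a rate per linear program. Corollary 5.2 converts it into a count of linear systems, but that count contains higher powers of $\log(1/\epsilon)$, and we do not claim a linear rate per Newton step. We also do not know whether the factor $n$ in the number of linear programs in Theorem 6.4 is necessary. Corollary 6.5 avoids it for flows with integer costs of moderate size.
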